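# On the complexity of Newton's method for nonconvex unconstrained polynomial optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

It is shown that the worst-case behaviour of Newton's method already occurs on polynomials. One nonnegative polynomial is constructed on which, by choosing only the starting point, the gradient norms can be kept above a multiple of any prescribed nonincreasing square-summable sequence. The Hessians at the iterates are positive definite, each unit step achieves the predicted decrease, and the Hessian is bounded and Lipschitz continuous along the path of iterates. Square-summability is necessary under these conditions. If boundedness of the Hessian is dropped, convergence on the same polynomial can be arbitrarily slow. An explicit bivariate quartic, with unbounded Hessians, requires about $\frac32\epsilon^{-2}$ iterations to reduce the gradient norm to $\epsilon$. By contrast, with sufficient decrease, bounded Hessians and bounded steps, $O(\epsilon^{-1})$ iterations suffice on every polynomial bounded below, and this exponent is sharp. All the examples use special starting points and have unbounded iterates.

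## 1 Introduction

We study the problem

$$\min_{X\in\mathbb R^n} f(X), \tag{1.1}$$

where $f$ is bounded below and of class $C^2$, and is usually a polynomial. With $g_k=\nabla f(X_k)$ and $H_k=\nabla^2f(X_k)$, Newton's method is the iteration

$$X_{k+1}=X_k+s_k,\qquad H_ks_k=-g_k. \tag{1.2}$$

A *run* is an infinite sequence (1.2) with $g_k\neq0$ and $H_k$ positive definite for all $k$. The ratio of the achieved decrease to that predicted by the quadratic model is

$$\rho_k=\frac{f(X_k)-f(X_{k+1})}{\frac12\lambda_k^2},\qquad\text{where}\quad \lambda_k^2=g_k^TH_k^{-1}g_k. \tag{1.3}$$

The run is *successful* if $\inf_k\rho_k>0$. Some such condition is needed, as the method might otherwise simply cycle. We let $k(\epsilon)$ be the first index for which $\|g_k\|\le\epsilon$, and write $a_k\asymp b_k$ when $a_k/b_k$ lies between two positive constants.

For each $\tau>0$, Cartis, Gould and Toint (2010) built a function and a run with $\rho_k=1$, bounded steps and $k(\epsilon)$ of order $\epsilon^{-2+\tau}$. Their run satisfies the following two assumptions.

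**AS.L** The Hessian of $f$ is Lipschitz continuous on each segment $[X_k,X_{k+1}]$, with a constant independent of $k$.

**AS.B** The norm of the Hessian of $f$ is bounded on the union of these segments by a constant $\kappa_H$.

They also explained why little room is left. Under AS.B one has $\|g_k\|^2\le\kappa_H\lambda_k^2$, so that every successful run satisfies

$$\sum_{k}\|g_k\|^2<\infty. \tag{1.4}$$

They reached $\tau=0$ only with examples violating both assumptions, and asked whether this loss of smoothness can be avoided.

Later examples take exactly the order $\epsilon^{-2}$, but the function then depends on $\epsilon$ (Cartis, Gould and Toint, 2017, 2022). Gratton, Sim and Toint (2024) showed that the standard $O(\epsilon^{-2})$ bounds become $o(\epsilon^{-2})$ for a fixed function. Wright (2025) asked whether one function can force Newton's method to take more than $\epsilon^{-2}$ iterations for arbitrary $\epsilon$. Toint (2024) addressed the objection that slow examples are contrived by showing that those for cubic regularization can be perturbed.

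All these examples are assembled piece by piece, with new free parameters at every iterate. A polynomial has only finitely many coefficients, and one might expect it to be much more benign. Indeed, the Łojasiewicz inequality gives better rates for many descent methods when the iterates are bounded (Attouch and Bolte, 2009, Zhou, Wang and Liang, 2018). The difficult polynomial problems we know of are of other kinds. They concern the dependence on the dimension (Jarre, 2013), the failure of the BFGS method (Dai, 2013), or local behaviour near singular roots (Griewank and Osborne, 1983). We are not aware of an earlier fixed polynomial with a successful run for which $k(\epsilon)$ approaches $\epsilon^{-2}$.

Our first aim is to give explicit polynomials of this kind. The second is to identify what algebraic structure does forbid: under AS.B, a successful run with bounded steps has $k(\epsilon)=O(\epsilon^{-1})$. The third and main aim is to show that, once long steps are allowed, a *single* polynomial is as bad as any function. It attains the limit set by (1.4) under AS.L and AS.B, and admits arbitrarily slow runs under AS.L alone.

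Section 2 treats a quartic with $k(\epsilon)\sim\frac32\epsilon^{-2}$, and Section 3 gives explicit polynomials satisfying AS.L and AS.B. Section 4 proves that these are essentially the slowest possible for the rate at which their iterates grow. The universal polynomial is built in Section 5, and Section 6 concludes. Auxiliary notation is local to each section.

## 2 Slow convergence on a quartic

Our explicit examples have a curved valley. A step along the valley lands slightly outside it, and this offset creates curvature which limits the next step. The balance between the two effects is unstable, but the following lemma shows that it can be kept forever.

**Lemma 2.1.** *Let $\kappa>0$, and let $(\delta,w,\nu)\mapsto(\delta_+,w_+,\nu_+)$ be continuous on*
$$\Omega=\{0<\delta\le\bar\delta,\ \tfrac12\le w\le2,\ |\nu|\le\delta\}.$$
*Suppose that, uniformly as $\delta\to0$,*

$$\frac1{\delta_+}=\frac1\delta+\frac\kappa w+O(\delta),\qquad w_+=\frac1{w^2}+O(\delta),\qquad \nu_+=O(\delta^2). \tag{2.1}$$

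*Then some orbit remains in $\Omega$ and satisfies $w_k\to1$ and $\delta_k\sim1/(\kappa k)$.*

**Proof.** Reduce $\bar\delta$ so that $1/\delta_+\ge1/\delta+\kappa/4$ and $|\nu_+|\le\delta_+$ on $\Omega$, with $w_+>2$ when $w=\frac12$ and $w_+<\frac12$ when $w=2$. Fix $\delta_0=\bar\delta$ and $\nu_0=0$.

Suppose that $I_k$ is a compact interval of values of $w_0$ for which the orbit lies in $\Omega$ up to index $k$, and that $w_k$ takes the values $\frac12$ and $2$ at its ends. This holds for $I_0=[\frac12,2]$. Then $w_{k+1}$ is continuous on $I_k$, exceeds $2$ at one end and is below $\frac12$ at the other. Hence $I_k$ contains an interval $I_{k+1}$ with the same properties at index $k+1$.

Choose $w_0\in\bigcap_kI_k$. Then $\delta_k\to0$, and (2.1) shows that the finite number $\limsup|\log w_k|$ equals twice itself. Thus $w_k\to1$ and $1/\delta_{k+1}-1/\delta_k\to\kappa$. $\square$

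Now consider a familiar polynomial which does not attain its infimum,

$$f_1(x,y)=\tfrac12(xy-1)^2+y^2. \tag{2.2}$$

With $\mu=1-xy$, we have

$$g=\begin{pmatrix}-\mu y\\ 2y-\mu x\end{pmatrix},\qquad H=\begin{pmatrix}y^2&1-2\mu\\1-2\mu&x^2+2\end{pmatrix},\qquad \det H=2y^2+2\mu-3\mu^2.$$

Solving (1.2) gives $s_y=-by$ and $ys_x=\mu+(1-2\mu)b$, where $b=(2y^2-\mu^2)/\det H$. It follows that

$$y_+=(1-b)y,\qquad \mu_+=2\mu b+(1-2\mu)b^2,\qquad \lambda^2=(1-b)\mu^2+2by^2. \tag{2.3}$$

Write $y=\delta^{3/2}$ and $\mu=w\delta^2$, with $w\in[\frac12,2]$. For small $\delta$, the matrix $H$ is positive definite and $b=\delta/w+O(\delta^2)$. Hence (2.3) yields (2.1) with $\kappa=\frac23$ and $\nu_+\equiv0$. Along the orbit given by Lemma 2.1,

$$\lambda_k^2\sim3\delta_k^4,\qquad f_1(X_k)-f_1(X_{k+1})\sim2\delta_k^4,\qquad \|g_k\|\sim\frac{\mu_k}{y_k}\sim\delta_k^{1/2}\sim\Big(\frac3{2k}\Big)^{1/2}.$$

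In particular $\rho_k\to\frac43$. Discarding finitely many iterates, we obtain our first result.

**Theorem 2.2.** *Newton's method has a run on $f_1$ with $\rho_k\ge1$ for all $k$ and $k(\epsilon)\sim\frac32\epsilon^{-2}$ as $\epsilon\to0$.*

The Hessians of this run are unbounded, as (1.4) requires.

## 3 Slow convergence with bounded Hessians

We next seek polynomials for which AS.L and AS.B hold. The valley will be $y=x^{1-\eta}$, and a third variable $z\approx x^{-\eta}$ will stand in for the fractional power.

Fix integers $M,a\ge2$ and set

$$\eta=\frac1M,\qquad b=\frac{2a}M,\qquad p=\frac3{2-2\eta+b}=\frac{3M}{2(M-1+a)},\qquad \nu=xz^M-1.$$

Let $P(\nu)$ be the Taylor polynomial of degree eight of $(1+\nu)^{-\eta}$ at zero, and define

$$f_2(x,y,z)=\tfrac12(y-\psi)^2+V,\qquad \psi=xzP(\nu),\qquad V=z^{2a}\big[1-b\nu+b(b+1)\nu^2\big]. \tag{3.1}$$

The bracket has negative discriminant, so $f_2\ge0$. For $x,z>0$ we have $z=x^{-\eta}(1+\nu)^\eta$, and thus

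$$\psi=x^{1-\eta}\big[1+O(\nu^9)\big],\qquad V=x^{-b}\big[1+\tfrac12b(b+1)\nu^2+O(\nu^3)\big], \tag{3.2}$$

where both brackets are analytic functions of $\nu$ alone near zero.

Let $\xi=(x,z)$ and $\mu=y-\psi(\xi)$. In terms of a step $\sigma$ in $\xi$ and of $v=s_y-\nabla\psi^T\sigma$, the change in the quadratic model is

$$\mu v+\tfrac12v^2+\nabla V^T\sigma+\tfrac12\sigma^T(\nabla^2V-\mu\nabla^2\psi)\sigma.$$

So $H$ is positive definite exactly when $\nabla^2V-\mu\nabla^2\psi$ is. The Newton step then has $v=-\mu$ and

$$(\nabla^2V-\mu\nabla^2\psi)\sigma=-\nabla V,\qquad \mu_+=\psi(\xi)+\nabla\psi^T\sigma-\psi(\xi+\sigma),\qquad \lambda^2=\mu^2-\nabla V^T\sigma. \tag{3.3}$$

Put $c=\eta(1-\eta)$, define $\delta$ and $w$ by

$$\delta=(2b/c^2)^{1/3}x^{-1/p},\qquad \mu=\tfrac12c\,x^{1-\eta}\delta^2w, \tag{3.4}$$

and suppose that $(\delta,w,\nu)\in\Omega$. Write $\sigma=(xd,\,z(d'-d)/M)$. The value of $\nu$ at $\xi+\sigma$ is then $\nu+(1+\nu)d'+O(d^2+d'^2)$. Differentiating (3.2) with respect to $(d,d')$ at zero gives

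$$x^b\nabla V=\begin{pmatrix}-b\\b(b+1)\nu\end{pmatrix}+O(\delta^2),\qquad x^b\nabla^2V=b(b+1)I+O(\delta),$$

$$x^{\eta-1}\nabla^2\psi=\mathrm{diag}(-c,0)+O(\delta^7).$$

Since $\mu x^{1-\eta+b}=bw/(c\delta)$, the matrix in (3.3) becomes, in these variables,

$$x^{-b}\big[\mathrm{diag}(bw/\delta,0)+b(b+1)I+O(\delta)\big].$$

It is positive definite for small $\delta$, and we find

$$d=\frac\delta w+O(\delta^2),\qquad d'=-\nu+O(\delta^2),\qquad \nu_+=O(\delta^2),\qquad \mu_+=x^{1-\eta}\big[\tfrac12cd^2+O(\delta^3)\big].$$

As $\delta_+=\delta(1+d)^{-1/p}$, conditions (2.1) hold with $\kappa=1/p$. Along the orbit of Lemma 2.1, we therefore have $\delta_k\sim p/k$ and $x_k\asymp k^p$, and

$$\mu_k^2\sim\tfrac12b\,\delta_kx_k^{-b},\qquad \lambda_k^2\sim3\mu_k^2,\qquad f_2(X_k)-f_2(X_{k+1})\sim2\mu_k^2.$$

Once more $\rho_k\to\frac43$.

It remains to check the assumptions. On the $k$-th segment, $\mu=O(\mu_k)$ is bounded and $\nu=O(\delta_k)=O(x^{-1/3})$. Each differentiation in (3.2) with respect to $x$ or $z$ costs at most a factor $O(x^\eta)$ and one power of $\nu$. The derivatives of orders one to three are therefore $O(1+x^{1+2\eta}\nu^6)=O(1)$ for $\psi$, and $O(x^{3\eta-b})=O(1)$ for $V$. Hence the second and third derivatives of $f_2$ are bounded on the path. Finally, $\mu_k\le\|g_k\|\le\sqrt{\kappa_H}\,\lambda_k$, so that $\|g_k\|\asymp\mu_k$. After discarding finitely many iterates, we have proved the following.

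**Theorem 3.1.** *Newton's method has a run on $f_2$ which satisfies AS.L, AS.B and $\rho_k\ge1$, and for which, as $k\to\infty$,*

$$\|X_k\|\asymp k^p,\qquad \|s_k\|\asymp k^{p-1},\qquad \|g_k\|\asymp k^{p(1-1/M)-2}. \tag{3.5}$$

For $a=2$ this gives $k(\epsilon)\asymp\epsilon^{-2(M+1)/(M+7)}$, whose exponent is arbitrarily close to two. For even $M$ and $a=M/2+1$, the steps are bounded and $k(\epsilon)\asymp\epsilon^{-M/(M+1)}$.

## 4 How long must the steps be?

Unlike the example of Cartis et al. (2010), the runs above need long steps to approach the exponent two. We now show that this is true of every semialgebraic $C^2$ function $f$. The idea of selecting one point on each level set comes from the study of near-critical values and gradient inequalities (Yomdin, 1983, Kurdyka, 1998). We apply it to second derivatives.

We use three standard facts (van den Dries, 1998, Chapters 3, 6 and 7).

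- A point can be selected semialgebraically from each nonempty member of a semialgebraic family of sets.
- A univariate semialgebraic function is $C^2$ outside a finite set, with semialgebraic derivatives.
- The members of a semialgebraic family have a uniformly bounded number of connected components.

For positive $R$, $G$ and $\lambda$, let $S$ be the set of points $X$ at which $\nabla^2f$ is positive definite and

$$\|X\|\le R,\qquad \|\nabla f\|\le G,\qquad \nabla f^T(\nabla^2f)^{-1}\nabla f\le\lambda^2.$$

For $t\in f(S)$, select $c(t)\in S$ with $f(c(t))=t$, semialgebraically in $(R,G,\lambda,t)$. Then $f(S)$ is a union of at most $m$ points and open intervals, such that on each interval $c$ is $C^2$ and every component $c_i''$ has constant sign (possibly zero). The number $m$ does not depend on $(R,G,\lambda)$.

Consider one such interval, of length $\ell$. Each $c_i$ is convex or concave and is bounded by $R$, so $|c_i'|\le8R/\ell$ on the middle half. The integral of $|c_i''|$ over that half is thus at most $16R/\ell$, and $\|c''\|\le32nR/\ell^2$ at some point. Differentiating $f(c(t))=t$ twice and using the Cauchy–Schwarz inequality, we find at this point that

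$$1=(\nabla f^Tc')^2\le\lambda^2\,c'^T\nabla^2f\,c'=-\lambda^2\,\nabla f^Tc''\le\frac{32nGR\lambda^2}{\ell^2}.$$

Therefore

$$\ell\le\lambda\sqrt{32nGR}. \tag{4.1}$$

Now take a run with $\rho_k\ge\rho>0$ and $\|H_k\|\le\kappa_H$. By (1.4), $k(\epsilon)$ is finite. Let $R\ge1$ bound $\|X_k\|$ for $k<k(\epsilon)$. Among these iterates, those with $\lambda_k\in(\lambda/2,\lambda]$ lie in $S$ for $G=\sqrt{\kappa_H}\,\lambda$, and their function values are at least $\rho\lambda^2/8$ apart. By (4.1), there are $O(1+\sqrt{R/\lambda})$ of them.

The $\lambda_k$ are bounded above, and exceed $\epsilon/\sqrt{\kappa_H}$ for $k<k(\epsilon)$. Summing over dyadic values of $\lambda$ gives

$$k(\epsilon)=O\big(|\log\epsilon|+\sqrt{R/\epsilon}\big)=O\big(\sqrt{R/\epsilon}\big). \tag{4.2}$$

If $\|X_k\|=O(k^p)$, we may take $R=O(k(\epsilon)^p)$ in (4.2). This proves the upper bound in the next theorem. Its sharpness follows from Theorem 3.1, by letting $M\to\infty$ with $a$ the smallest integer, at least two, for which $3M/(2(M-1+a))\le p$.

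**Theorem 4.1.** *Let $f$ be semialgebraic, of class $C^2$ and bounded below, and let $0<p<\frac32$. Every successful run with bounded $H_k$ and $\|X_k\|=O(k^p)$ satisfies*

$$k(\epsilon)=O\big(\epsilon^{-1/(2-p)}\big).$$

*In particular, a successful run with bounded $H_k$ and bounded steps has $k(\epsilon)=O(\epsilon^{-1})$. Neither exponent can be lowered, even for polynomials in three variables under AS.L and AS.B.*

## 5 Arbitrarily slow convergence on a single polynomial

We now wish to keep the polynomial fixed, and to let the starting point determine the rate. Our target is any positive nonincreasing sequence $\{\epsilon_k\}$ such that, for some $\kappa>0$,

$$\frac1{\epsilon_{k+1}}-\frac1{\epsilon_k}\le\kappa\quad\text{for all }k. \tag{5.1}$$

We first find one rational recurrence whose orbits imitate all such sequences. We then interpolate values, gradients and Hessians along an algebraic variety which carries all these orbits at once.

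The construction depends on a switch $j\in\{0,1\}$. We use $j=0$ when $\sum\epsilon_k^2<\infty$ and $j=1$ otherwise, and merge the two resulting polynomials at the end.

**The recurrence.** For $u=(r,t,e,\theta)$, set $a=e/r^j$ and

$$T(u)=\big(r+1,\ t-a^2,\ e-e^2\theta,\ 4\theta(1-\theta)\big),\qquad \varphi(u)=t^2+a^2. \tag{5.2}$$

Here $r$ counts iterations, $\varphi$ will be the function value, $e$ will measure the gradient, and $\theta$ stores the target.

Let $n_k=\lfloor(1/\epsilon_k-1/\epsilon_0)/(2\kappa)\rfloor$ and $b_k=n_{k+1}-n_k$. By (5.1), each $b_k$ is zero or one, and no two ones are consecutive. Using the classical conjugacy between the logistic and doubling maps, put

$$\vartheta_k=\sum_{i\ge0}b_{k+i}2^{-i-1},\qquad \theta_k=\sin^2(\pi\vartheta_k).$$

Since $\vartheta_{k+1}=2\vartheta_k-b_k$, we have $\theta_{k+1}=4\theta_k(1-\theta_k)$ and $\sum_{i<k}\vartheta_i\le n_k+1$. Moreover $\frac12b_k\le\theta_k\le\pi\vartheta_k$, because $\vartheta_k\in[\frac12,\frac34]$ when $b_k=1$.

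Start from $e_0=\frac12$. Then $1/e_{k+1}-1/e_k\in[\theta_k,2\theta_k]$, and hence

$$2+\tfrac12n_k\le1/e_k\le2+2\pi(n_k+1),\qquad\text{so that}\qquad e_k\asymp\epsilon_k. \tag{5.3}$$

Let $r_0\ge1$, to be chosen large later, and let $t_0=1+\sum_ka_k^2$. By our choice of $j$, this sum is bounded independently of $r_0$. The orbit $u_k=T^k(u_0)$ has $t_k\in[1,t_0]$ and nonincreasing $a_k$, and it satisfies

$$e_k\ge\frac1{2r_k},\qquad a_k\ge\frac1{2r_k^2},\qquad \varphi(u_k)-\varphi(u_{k+1})\ge2a_k^2. \tag{5.4}$$

The functions constructed below do not depend on the target. Constants in $O(\cdot)$ may depend on it and on the integers $N$ and $J$ introduced later, but no exponent depends on the target.

**The variety.** Let $\mathcal R$ be the ring of polynomials in $r,t,e,\theta,1/r,1/(r+1)$ and $1/t$. We say that an element has *order at most $q$* if its degree as a rational function of $r$ is at most $q$. Such an element and all its derivatives are $O(r^q)$ when $r,t\ge1$ and $(t,e,\theta)$ is bounded.

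Let $\Psi(u)\in\mathbb R^{80}$ list the monomials of degree at most seven in $r$ and of total degree at most two in $(t,e,\theta)$. We index the components of $x\in\mathbb R^{80}$ by these monomials. For a positive integer $N$, define

$$\Phi(u)=r^N\Psi(u),\qquad s(u)=\Phi(Tu)-\Phi(u),\qquad \Pi(x)=\frac{([x]_r,[x]_t,[x]_e,[x]_\theta)}{[x]_1},$$

so that $\Pi(\Phi(u))=u$. We want $s(u)$ to be the Newton step at $\Phi(u)$. The factor $r^N$ stretches space, and will make the derivatives small.

Let $u'$ be a second point and $\ell=r'-r$. Let $W(\ell)$ be the cubic which matches $(1+\ell/r)^{-N}$ and its derivative at $\ell=0$ and $\ell=1$. Its coefficients lie in $\mathcal R$ and have order at most zero. Suppose that $Q$ is a polynomial in $u'$ with coefficients in $\mathcal R$, of degree at most four in $r'$ and of total degree at most two in the other variables. We define $\langle Q\rangle\in\mathcal R^{80}$ as $r^{-N}$ times the coefficient vector of $WQ$, so that

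$$\langle Q\rangle^T\Phi(u')=(1+\ell/r)^NW(\ell)\,Q(u'). \tag{5.5}$$

As a function of $u'$, the right-hand side has the same value and gradient as $Q$ at $u$ and at $Tu$. If $Q(u)=0$, it also has the same Hessian at $u$.

**The gradient.** Newton's equation imposes differential conditions on the gradient along the variety. As in Nash (1956), the many coordinates allow us to replace them by algebraic ones. With $h=3\ell^2-2\ell^3$, set $\gamma(u)=\langle L\rangle$, where

$$\begin{aligned}L(u')={}&(1-h)\nabla\varphi(u)^T(u'-u)+2h\big[\varphi(Tu)-\varphi(u)+\nabla\varphi(Tu)^T(u'-Tu)\big]\\&-r^5(1-\ell)^2\|u'-u\|^2.\end{aligned}$$

The vector $\gamma$ has order at most $12-N$. Writing $D$ for Jacobians, (5.5) gives

$$D\Phi(u)^T\gamma=\nabla\varphi(u),\qquad D\Phi(Tu)^T\gamma=2\nabla\varphi(Tu),\qquad \gamma^Ts=2[\varphi(Tu)-\varphi(u)]. \tag{5.6}$$

Differentiating the first identity shows that

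$$D\Phi^TD\gamma=\nabla^2\varphi(u)-\nabla^2_{u'}L(u)=2r^5I+O(1),$$

and that this matrix is symmetric. Differentiating the third identity and substituting the first two gives $D\gamma^Ts=-\nabla\varphi(u)$. Hence, for the $80\times5$ matrices $B=(D\Phi,\ s)$ and $C=(D\gamma,\ -\gamma)$, the matrix

$$G=B^TC=\begin{pmatrix}2r^5I+O(1)&-\nabla\varphi\\-\nabla\varphi^T&2[\varphi(u)-\varphi(Tu)]\end{pmatrix} \tag{5.7}$$

is symmetric.

**The Hessian.** Let $E$ be the matrix with rows $\langle(u_i'-u_i)(1-\ell)\rangle^T$, for $i=1,\dots,4$, and $\langle\ell^2\rangle^T$. By (5.5), $EB=I$. Put $P=I-BE$ and

$$\Gamma=E^TGE+E^TC^TP+P^TCE+r^{29-2N}P^TP. \tag{5.8}$$

This matrix is symmetric. Since $PB=0$, we have $\Gamma B=(BE+P)^TC=C$, that is,

$$\Gamma D\Phi=D\gamma,\qquad \Gamma s=-\gamma. \tag{5.9}$$

Note that $r^NE$, $r^{-N}B$ and $r^NC$ have orders at most $5$, $7$ and $12$. The order of $r^{2N}\Gamma$ is therefore bounded independently of $N$.

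**A rational interpolant.** Define

$$\mathcal Q(u;x)=\varphi+\gamma^T(x-\Phi)+\tfrac12(x-\Phi)^T\Gamma(x-\Phi),\qquad f_0(x)=\mathcal Q(\Pi(x);x).$$

By (5.6) and (5.9), $\partial_{u_i}\mathcal Q=\frac12(x-\Phi)^T(\partial_{u_i}\Gamma)(x-\Phi)$. Consequently $f_0(x)=\mathcal Q(u;x)+O(\|x-\Phi(u)\|^3)$ near $\Phi(u)$. So $f_0$ has value $\varphi$, gradient $\gamma$ and Hessian $\Gamma$ there.

Similarly, for scalar functions $c$ and $\tilde c$ of $u$, define

$$\Lambda[c,\tilde c](x)=c+(\nabla c^T,\ \tilde c)\,E\,(x-\Phi),\qquad\text{evaluated at }u=\Pi(x).$$

At $\Phi(u)$, this function has value $c$ and derivative $(\nabla c^T,\tilde c)E$. Its derivative along $s$ is thus $\tilde c$.

We now add a variable $y$, which will carry the gradient, and make the function nonnegative. With $r$ and $t$ read from $\Pi(x)$, let

$$Y=\Lambda[e,-e],\qquad \Xi=f_0-r^{-2j}Y^2-t^2,$$

$$\tilde f(x,y)=\Big(t+\frac\Xi{2t}-\frac{\Xi^2}{8t^3}\Big)^2+\big(r^jy+r^{-j}Y\big)^2=f_0+2yY+r^{2j}y^2+O(\Xi^3). \tag{5.10}$$

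Because $\Xi(\Phi(u))=0$, the value, gradient and Hessian of $\tilde f$ at $(\Phi(u),0)$ are

$$\varphi,\qquad \begin{pmatrix}\gamma\\2e\end{pmatrix},\qquad \begin{pmatrix}\Gamma&2\nabla Y\\2\nabla Y^T&2r^{2j}\end{pmatrix}. \tag{5.11}$$

By (5.9) and $\nabla Y^Ts=-e$, the step $(s,0)$ solves Newton's equation. By the last part of (5.6), it achieves exactly the predicted decrease.

We verify that the Hessian in (5.11) is positive definite at each $u_k$ if $r_0$ is large. Let $v\neq0$ and $\omega=Ev=(\alpha,\beta)\in\mathbb R^4\times\mathbb R$. The quadratic form of the Schur complement $\Gamma-2r^{-2j}\nabla Y\nabla Y^T$ at $v$ is

$$\omega^TG\omega-2r^{-2j}(\alpha_3-e\beta)^2+2\omega^TC^TPv+r^{29-2N}\|Pv\|^2. \tag{5.12}$$

From (5.4), $2|\beta\,\nabla\varphi^T\alpha|\le\frac12a^2\beta^2+O(r^4)\|\alpha\|^2$. With (5.7), we thus have

$$\omega^TG\omega\ge(2r^5-O(r^4))\|\alpha\|^2+\tfrac72a^2\beta^2,\qquad 2r^{-2j}(\alpha_3-e\beta)^2\le6\|\alpha\|^2+3a^2\beta^2.$$

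For large $r$, the first two terms of (5.12) therefore total at least $\|\omega\|^2/(8r^4)$. Furthermore,

$$2|\omega^TC^TPv|\le\frac{\|\omega\|^2}{16r^4}+O(r^{28-2N})\|Pv\|^2.$$

Since $v=B\omega+Pv\ne0$, it follows that (5.12) is positive for large $r$.

**Smoothness along the path.** The function $\tilde f$ is a polynomial in $y$ and $\hat x=r^{-N}x$, with coefficients in $\mathcal R$ evaluated at $\Pi(x)$. Since $x-\Phi=r^N(\hat x-\Psi)$, its degree and the orders of its coefficients are bounded independently of $N$.

On the segment $[\Phi(u_k),\Phi(u_{k+1})]$, write $x=r_k^N\xi$. Then

$$[\xi]_1\ge1,\qquad \|\xi\|=O(r_k^7),\qquad \Pi(x)=\Pi(\xi)\in[u_k,u_{k+1}],\qquad \hat x=(r_k/r)^N\xi.$$

The derivatives of $\Pi$ with respect to $\xi$ are $O(r_k)$, and those of $(r_k/r)^N$ with respect to $r$ are $O(1)$. By the chain rule, all derivatives of $\tilde f$ in $(\xi,y)$ of order at most three are $O(r_k^q)$ on this segment at $y=0$, where $q$ does not depend on $N$.

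Each differentiation in $x$ rather than $\xi$ contributes a factor $r_k^{-N}$. We now fix $N=\max(q,13)$, and then take $r_0$ large enough for positive definiteness. On the path, every derivative of order at most three which involves $x$ is then bounded, while

$$\partial_y^2\tilde f=2r^{2j},\qquad \partial_y^3\tilde f=0.$$

Thus $\tilde f$ satisfies AS.L, and also AS.B when $j=0$. In addition $\gamma(u_k)=O(1/r_k)=O(e_k)$, so that $\|g_k\|\asymp\epsilon_k$ by (5.3) and (5.11).

**Removing the denominators.** Let

$$\Delta(x)=[x]_1\,[x]_r\,([x]_r+[x]_1)\,[x]_t,$$

and choose $m$ such that $\Delta^{2m}\tilde f$ is a polynomial. A new variable $z$ will track $d(u)=1/\Delta(\Phi(u))$, the intended iterates being

$$X_k=\big(\Phi(u_k),\,0,\,d(u_k)\big).$$

The rational function $z-\Lambda[d,\,d\circ T-d](x)$ vanishes at $X_k$, and its derivative there along $X_{k+1}-X_k$ is zero. Its denominators come from $[x]_1$, $r$, $r+1$, $r+2$, $t$ and $t-a^2$, none of which vanishes at the iterates. Clearing them gives a polynomial $R(x,z)$ such that

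$$R(X_k)=0,\qquad \nabla R(X_k)^T(X_{k+1}-X_k)=0,\qquad \partial_zR(X_k)\neq0. \tag{5.13}$$

With $\nu=1-z\Delta(x)$ and an integer $J\ge3$, define

$$F_j(x,y,z)=(1-\nu^J)^{2m}\tilde f(x,y)+z^{2J}R(x,z)^2. \tag{5.14}$$

Since $\Delta$ divides $1-\nu^J$, this is a nonnegative polynomial. At $X_k$ we have $\nu=0$, so $F_j$ has the same value and gradient as $\tilde f$. Its Hessian there is

$$\mathrm{diag}(\nabla^2\tilde f,\,0)+2z^{2J}\nabla R\,\nabla R^T.$$

By (5.13), this matrix is positive definite and $X_{k+1}-X_k$ is the Newton step. Hence $\{X_k\}$ is a run on $F_j$ with $\rho_k=1$.

The sequence $a_k^2$ is nonincreasing and summable, and is therefore $O(1/k)$. On the $k$-th segment, $z$ and each linear factor of $\Delta$ thus vary by a relative amount $O(1/k)$. So $\nu$ and $z$ are $O(1/k)$ there, while all coordinates are $O(k^{N+7})$ and $\Delta\ge1$. The derivatives of $F_j-\tilde f$ of order at most three are consequently $O(k^{q'-J})$ on this segment, with $q'$ independent of $J$. Fixing $J\ge\max(q',3)$ preserves AS.L, and also AS.B when $j=0$.

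Finally, let $\chi(\sigma)=10\sigma^3-15\sigma^4+6\sigma^5$ and

$$f_3(x,y,z,\sigma)=(1-\chi(\sigma))^2F_0+\chi(\sigma)^2F_1+\sigma^2(1-\sigma)^2.$$

On the hyperplane $\sigma=j$, this polynomial has value $F_j$, gradient $(\nabla F_j,0)$ and Hessian $\mathrm{diag}(\nabla^2F_j,2)$. It therefore inherits the runs of both $F_0$ and $F_1$, which proves our main result.

**Theorem 5.1.** *There is a nonnegative polynomial $f_3$ in 83 variables with the following property. For every positive nonincreasing sequence satisfying (5.1), Newton's method has a run on $f_3$ which satisfies AS.L and*

$$\rho_k=1,\qquad \|g_k\|\asymp\epsilon_k,$$

*and whose iterates grow at most polynomially in $k$. If $\sum_k\epsilon_k^2<\infty$, the run also satisfies AS.B.*

Condition (5.1) is not needed for lower bounds. Given any positive nonincreasing $\{\epsilon_k\}$, define

$$1/\hat\epsilon_k=\min_{i\le k}\,(1/\epsilon_i+k-i).$$

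This sequence is nonincreasing and satisfies (5.1) with $\kappa=1$. Also $\hat\epsilon_k\ge\epsilon_k$, and $\hat\epsilon_k\le\max(\epsilon_{\lfloor k/2\rfloor},2/k)$ for $k\ge1$. Applying Theorem 5.1 to it and recalling (1.4), we deduce the following.

**Corollary 5.2.** *Let $\{\epsilon_k\}$ be positive and nonincreasing, with limit zero.*

1. *There is a run on $f_3$ satisfying AS.L, with $\rho_k=1$, $g_k\to0$ and $\|g_k\|\ge c\,\epsilon_k$ for all $k$ and some $c>0$.*
2. *If $\sum\epsilon_k^2<\infty$, this run can be chosen to satisfy AS.B. Otherwise, no function bounded below has a successful run satisfying AS.B and such a lower bound.*

For instance, $f_3$ has runs with $k(\epsilon)\asymp\epsilon^{-2}/|\log\epsilon|^2$ under AS.L and AS.B. Under AS.L alone, it has runs with $k(\epsilon)\asymp\epsilon^{-2}$, and convergent ones with $k(\epsilon)\ge e^{1/\epsilon}$ for small $\epsilon$. A constant target in Theorem 5.1 gives a run whose gradients stay away from zero.

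Steepest descent cannot behave in this way. Apply it, with Armijo backtracking from a fixed initial steplength, to a polynomial of degree $d\ge2$ which is bounded below. While $\|g_k\|>\epsilon$, each step decreases $f$ by at least a multiple of $\epsilon\|s_k\|$. The iterates and the last rejected trial points thus lie in a ball of radius $O(1/\epsilon)$, on which the Hessian is $O(\epsilon^{2-d})$. The accepted steplengths are then at least a multiple of $\epsilon^{d-2}$, and $O(\epsilon^{-d})$ iterations suffice. On $f_3$, Newton's method can therefore be arbitrarily *slower* than steepest descent started from the same point.

## 6 Conclusions

We have shown that restricting the objective to be a polynomial, even a single fixed one, does not improve the worst case of Newton's method. For successful runs under AS.L and AS.B, the monotone lower bounds attainable by $\|g_k\|$, up to a constant factor, are exactly the square-summable ones, and $f_3$ attains them all. To reach or exceed the order $\epsilon^{-2}$ with a successful run, one must give up AS.B, but neither AS.L nor any differentiability. What algebraic structure does impose is a relation between slowness and the growth of the iterates. With bounded steps and Hessians, the sharp exponent is one rather than two.

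All our runs have $\rho_k\ge1$. They are therefore also produced by a backtracking linesearch which starts from the unit step and has Armijo constant at most $\frac12$. Since their steps grow at most polynomially, they are also produced by a trust-region method with exact subproblem solutions (Conn, Gould and Toint, 2000), provided that the initial radius is large enough and that the radius is multiplied by a fixed factor greater than one at each very successful iteration. If the radius is capped, only the examples with bounded steps carry over.

Our starting points are special, and we make no claim about typical ones. The smoothness assumptions hold along the path and not globally. We have also not tried to reduce the degree or the dimension of $f_3$. It would be interesting to know how small these can be, and whether universal polynomials exist for steepest descent and for cubic regularization.

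## References

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, **116**, 5–16, 2009.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization. *SIAM Journal on Optimization*, **20**(6), 2833–2852, 2010. Also Technical Report RAL-TR-2009-023.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180, 2017.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization*. SIAM, Philadelphia, 2022.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

Y.-H. Dai. A perfect example for the BFGS method. *Mathematical Programming*, **138**, 501–530, 2013.

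S. Gratton, C.-K. Sim, and Ph. L. Toint. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\mathcal O(\epsilon^{-2})$. arXiv:2408.09124, 2024.

A. Griewank and M. R. Osborne. Analysis of Newton's method at irregular singularities. *SIAM Journal on Numerical Analysis*, **20**(4), 747–773, 1983.

F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, **28**(3), 2013.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, **48**(3), 769–783, 1998.

J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, **63**(1), 20–63, 1956.

Ph. L. Toint. Examples of slow convergence for adaptive regularization optimization methods are not isolated. arXiv:2409.16047, 2024.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

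S. J. Wright. Optimization in theory and practice. arXiv:2510.15734, 2025.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, **264**, 495–515, 1983.

Y. Zhou, Z. Wang, and Y. Liang. Convergence of cubic regularization for nonconvex optimization under KŁ property. arXiv:1808.07382, 2018.
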